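# Unit-Consistent Low-Rank Approximation: An Eckart–Young Theorem and Its Cost in Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a real $n\times n$ matrix lies within relative spectral distance $\epsilon$ of rank $k$ in every system of units, i.e., after every nonsingular diagonal scaling of its rows and columns. It is shown that a single matrix of rank at most $2n^{1-c/(k\log^2 2k)}$, with $c>0$ absolute, then approximates it with relative Frobenius error at most $n\epsilon$ in all systems of units at once. The approximation can be chosen unit-consistently. The saving in the exponent is optimal up to a factor $O(\log^2 k)$: however small $\epsilon>0$ is, rank $n^{1-16/(k-5)}/(72k)$ can be necessary for $k\ge6$, and rank of order $n^{1/3}$ can be necessary already for $k=3$. Nearly matching bounds, independent of the dimensions, are also obtained when a fixed fraction of the elements may be missed.

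## I. Introduction

Many systems contain a module that replaces a matrix with one of smaller rank, and the specification of such a module is a bound on its error. When the rows and columns describe different physical quantities, that bound depends on the units in which they are measured. A change of units turns the data $A$ into $DAE$ and the approximation $B$ into $DBE$, where $D$ and $E$ are nonsingular diagonal matrices. An error that was negligible in the old units can be as large as the data in the new ones.

Uhlmann [1] proposed consistency under such changes as a general design requirement and constructed a unit-consistent (UC) generalized inverse. He also defined a unit-invariant singular value decomposition (UI-SVD) and suggested it as a replacement for the truncated SVD. The value of the truncated SVD, however, comes from the Eckart–Young theorem [2], which bounds its error by the discarded singular values. A truncated UI-SVD inherits that bound only in the particular units selected by its own scaling.

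This paper determines what can be guaranteed in all units simultaneously. Let $\hat\sigma_{k+1}[A]$ be the supremum of $\sigma_{k+1}(DAE)/\sigma_1(DAE)$ over all changes of units. It is small exactly when each system of units has its own good approximation of rank $k$. The main result, Theorem V.2, is that for every real $m\times n$ matrix $A$ and every $k\ge1$ there is one matrix $B$ with

$$\operatorname{rank}B\le 2m^{1-\theta},\qquad \|D(A-B)E\|_F\le m\,\hat\sigma_{k+1}[A]\,\|DAE\|_F\quad\text{for all }D,E,$$

where $\theta$ is of order $1/(k\log^2 2k)$. Theorem VII.3 shows that for $k\ge6$ no number larger than $16/(k-5)$ can replace $\theta$, even if the factor $m$ is replaced with an arbitrary function of the dimensions.

The closest earlier results concern square matrices and a loss of one in rank. Following Demmel [3], Rump [4] showed that the elementwise relative distance to singularity is within a factor $O(n)$ of the reciprocal of Bauer's optimally scaled condition number [5]. Zhang [6] recently obtained the sharp factor. For smaller ranks, the question resembles the comparison of tropical rank with Kapranov rank [7], where large gaps are known [8], [9]. The bounds obtained here have the same form as those relating sign rank to VC dimension [10], but an approximation must reproduce magnitudes of unlimited range as well as signs.

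Section II formulates the problem and examines the truncated UI-SVD. Section III treats two restricted cases in which rank $k$ suffices. Section IV constructs units and a partition of the rows that are suited to all columns at once, and Section V uses them to prove the general theorem. Section VI gives a version whose rank is independent of the dimensions. Section VII presents examples showing that both results are nearly optimal, and Section VIII discusses their consequences.

## II. Low-Rank Approximation and Changes of Units

All matrices are real. Absolute values and inequalities between matrices are elementwise, $\circ$ is the Hadamard product, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. An unsubscripted norm is Euclidean or spectral.

The UI-SVD of [1] scales $A$ to a matrix $X$ in which the nonzero elements of each row and each column have product $\pm1$, and then takes the SVD of $X$. Consider

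$$A=\begin{bmatrix}10^{-9}&1&1\\1&1&-1\\1&-1&1\end{bmatrix},\qquad X=\begin{bmatrix}10^{-4}&100&100\\100&0.1&-0.1\\100&-0.1&0.1\end{bmatrix}.$$

The singular values of $X$ are approximately $141.4$, $141.4$ and $0.2$, so rank two appears adequate. Discarding the last one erases the lower right $2\times2$ block. The relative Frobenius error is $0.1\%$ in the units of $X$ and about $71\%$ in the units of $A$. A useful measure of numerical rank must therefore take every system of units into account.

**Definition II.1.** The *extremal unit-invariant singular values* of $A$ are

$$\hat\sigma_k[A]=\sup_{D,E}\frac{\sigma_k(DAE)}{\sigma_1(DAE)},$$

where $D$ and $E$ range over nonsingular diagonal matrices. The value is zero if $A=0$ or if $k$ exceeds a dimension of $A$.

These numbers are unchanged by diagonal scaling and transposition. They cannot increase on passing to a submatrix, because the scale factors of the other rows and columns may tend to zero. These facts are used below without further mention.

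**Lemma II.2.** The inequality $\|D(A-B)E\|_F\le\eta\|DAE\|_F$ holds for all $D$ and $E$ if and only if

$$|A-B|\le\eta|A|.\tag{1}$$

If (1) holds with $\eta<1$ and $\operatorname{rank}B\le k$, then $\hat\sigma_{k+1}[A]\le\eta\sqrt{k/(1-\eta^2)}$.

*Proof.* Inequality (1) is preserved by scaling and implies the norm inequality. The converse follows by sending all scale factors to zero except those of one row and one column. Under the final hypothesis, the Eckart–Young theorem gives $\sum_{i>k}\sigma_i^2\le\eta^2\sum_i\sigma_i^2$ for every $DAE$. Hence $(1-\eta^2)\sigma_{k+1}^2\le\eta^2k\sigma_1^2$. ∎

Thus a small value of $\hat\sigma_{k+1}[A]$ is necessary for an approximation of rank $k$ that is accurate in all units. The problem is to find the rank for which it is sufficient.

## III. One-Sided Scalings and Elements of Comparable Size

The restricted cases follow from the maximal-volume principle of Goreinov and Tyrtyshnikov [11]. The form needed here is proved for completeness.

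**Lemma III.1.** Let the elements of $X$ have magnitude at most $\beta$, and let $\hat\sigma_{k+1}[X]\le\epsilon$. There is a set $K$ of at most $k$ columns such that every column $x$ of $X$ can be written as

$$x=X_K\,\gamma+f,\qquad\|\gamma\|_\infty\le1,\qquad\|f\|_\infty\le(k+1)^2\beta\epsilon.$$

*Proof.* Assume $X\ne0$. Among square submatrices of order $\min(k,\operatorname{rank}X)$, choose $X_{IK}$ with determinant of largest magnitude. Put $\gamma=X_{IK}^{-1}x_I$. Cramer's rule gives $\|\gamma\|_\infty\le1$, and $f=0$ if $\operatorname{rank}X\le k$.

Otherwise suppose $f_i\ne0$, and let $Y$ be $X_{IK}$ bordered with row $i$ and column $x$. The corner element of $Y^{-1}$ is $1/f_i$. By maximality, no element of $Y^{-1}$ has greater magnitude. Therefore $\|Y^{-1}\|\le(k+1)/|f_i|$, and

$$|f_i|\le(k+1)\sigma_{k+1}(Y)\le(k+1)\epsilon\|Y\|\le(k+1)^2\beta\epsilon.\qquad∎$$

Such a set $K$ will be called a *skeleton*. If the nonzero columns of $A$ are first normalized to have largest magnitude one, the lemma yields a matrix $B$ of rank at most $k$ with

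$$\|(A-B)E\|_{\max}\le(k+1)^2\hat\sigma_{k+1}[A]\,\|AE\|_{\max}\quad\text{for all }E.$$

Changes of units on one side therefore cost nothing in rank. The same is true on both sides if some scaling puts all magnitudes in $[1,\beta]$ with $\beta$ moderate, since (1) then holds with $\eta=(k+1)^2\beta\,\hat\sigma_{k+1}[A]$.

The remaining difficulty comes from elements that are very small in the chosen units. They may have structure of their own that appears only after a further rescaling.

## IV. Balanced Units and Row Partitions

Fix $k\ge1$. The following constants are used through Section VI:

$$L=\lfloor\log_2 2k\rfloor+1,\qquad Q=8k,\qquad M=Q^L,$$

$$\theta=\frac1{1100\,k\ln M},\qquad\Gamma=M^{9k},\qquad m_0=M^{30k}.\tag{2}$$

They satisfy $M\ge64k^2$, $m_0^{\theta}<2$ and $1/\theta=\Theta(k\log^2 2k)$.

**Definition IV.1.** A matrix with $N$ rows is *balanced* if each nonzero column has largest magnitude $1$ and has at least $N/(2k)$ elements of magnitude at least $1/(2k)$.

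For matrices of exact rank $k$, scalings of this kind are related to Forster's isotropic position [12]. The next lemma needs only a gap in the singular values. Its proof uses the fixed-point argument of nonlinear Perron–Frobenius theory.

**Lemma IV.2.** Let $A$ have $m$ rows, none of them zero, and let $\hat\sigma_{k+1}[A]<1/3$. Then some set of $N\ge m/(2k)$ rows forms a matrix that can be balanced by diagonal scaling.

*Proof.* Put $h=\lceil m/(2k)\rceil$. For a vector $d\ge0$, let $q_j(d)$ be the $h$th largest of the $m$ numbers $d_i|a_{ij}|$. Define the continuous map

$$F_i(d)=\min_{j:\,a_{ij}\ne0}\frac{q_j(d)}{|a_{ij}|}.$$

No strictly positive $d$ satisfies $F(d)\le d/(2k)$. Indeed, if one did, each row $i$ would have a column $j(i)$ with

$$a_{ij(i)}\ne0,\qquad q_{j(i)}(d)\le d_i|a_{ij(i)}|/(2k).$$

Join $i$ to each other row $i'$ for which $d_{i'}|a_{i'j(i)}|>q_{j(i)}(d)$. At most $h-1$ rows satisfy this inequality, and $i$ is among them. The resulting undirected graph has average degree at most $2h-4$. By Turán's theorem it has an independent set of size at least $m/(2h-3)>k$.

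Take $k+1$ independent rows. Any two distinct ones satisfy

$$d_{i'}|a_{i'j(i)}|\le d_i|a_{ij(i)}|/(2k),$$

so their columns $j(i)$ are distinct. The corresponding submatrix can be scaled to $I+Y$, where $Y$ has zero diagonal and elements of magnitude at most $1/(2k)$. Then $\|Y\|\le1/2$, which gives the contradiction $\hat\sigma_{k+1}[A]\ge1/3$.

For $\zeta>0$, apply Brouwer's theorem to the normalization of $F(d)+\zeta\mathbf 1$ on the probability simplex. It gives $d>0$ and $\lambda$ with $F(d)+\zeta\mathbf 1=\lambda d$. The preceding argument forces $\lambda>1/(2k)$. A limit point as $\zeta\to0$ is a probability vector $d$ with $F(d)\ge d/(2k)$, i.e.,

$$d_i|a_{ij}|\le2k\,q_j(d)\quad\text{for all }i,j.$$

Keep the rows with $d_i>0$, multiply them by $d_i$, and normalize the nonzero columns to have largest magnitude one. Each such column has at least $h\ge m/(2k)$ elements of magnitude at least $1/(2k)$. At least one column is nonzero, so $N\ge h$. ∎

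Call a set of rows *safe* for a column of a balanced matrix if every element of the column in those rows has magnitude at least $1/(2M)$, and *unsafe* otherwise. On a safe set, a small absolute error is also a small relative error. The next lemma gives one partition in which every nonzero column has many safe rows. It plays the role that low-crossing partitions play in geometric range searching [13].

**Lemma IV.3.** Let $X$ be balanced, with $N\ge M^{29k}$ rows and $\hat\sigma_{k+1}[X]\le M^{-2}$. Its rows can be partitioned into at most $\Gamma$ cells $c$, each of size at most $2N/M^6$, such that

$$\sum_c|c|^{1-\theta}\le\Big(1+\frac1{20k}\Big)N^{1-\theta}\tag{3}$$

and, for every nonzero column,

$$\sum_{c\text{ unsafe}}|c|^{1-\theta}\le\Big(1-\frac3{20k}\Big)N^{1-\theta}.\tag{4}$$

*Proof.* Ignore zero columns. Probabilities refer to a uniformly chosen row, and $H$ denotes Shannon entropy with natural logarithms.

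*Step 1: a threshold for each column.* For a column $x$ and $t\ge1$, let $p_t=\Pr(|x|\ge Q^{-t})$. Balance gives $p_1\ge1/(2k)$. Choose the first $t$ with $p_{t+1}\le2p_t$. Since $2^{t-1}p_1\le p_t\le1$, it satisfies $t\le L$. Put $p=p_t$ and $y=Q^tx$, so that

$$|y|\le M,\qquad\Pr(|y|\ge1)=p\ge1/(2k).$$

Let $z$ be $Qy$ rounded toward zero to integers. The probability that $|z|\ge Q^s$ is at most $2p$ for $s=0$, at most $2^{1-s}p$ for $1\le s\le t$, and at most $2^{1-t}p$ for $s=t+1$. It is zero for larger $s$. These bounds sum to $4p$, so

$$\mathbb E\ln\max(1,|z|)\le4p\ln Q.$$

The weights $\pi(0)=1/(1+p)$ and $\pi(v)=p/(4v^2(1+p))$, for nonzero integers $v$, sum to less than one. Gibbs' inequality $H(z)\le\mathbb E\ln(1/\pi(z))$, together with $4/p\le Q$, gives

$$H(z)\le\ln(1+p)+2p\ln(4/p)+8p\ln Q\le11p\ln Q.\tag{5}$$

*Step 2: a partition for each density.* For $a=1,\dots,L$, let $G_a$ consist of the rescaled columns $y$ with $2^{a-1}\le2kp<2^a$. Empty groups are omitted. Choose a skeleton of $G_a$ by Lemma III.1. Let $\mathcal P_a$ partition the rows according to the values of $z$ in the skeleton columns. It has at most $(2QM+1)^k\le M^{2k}$ parts. Subadditivity of entropy and (5) give

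$$H(\mathcal P_a)\le6\cdot2^a\ln Q.\tag{6}$$

Within a part, a skeleton column varies by at most $2/Q$. Every column of $G_a$ therefore varies by at most

$$2k/Q+2(k+1)^2M\cdot M^{-2}\le1/2.$$

Consequently, a part containing an element with $|y|\ge1$ is safe for that column. For each column of $G_a$, the safe parts of $\mathcal P_a$ contain at least $2^{a-1}N/(2k)$ rows.

*Step 3: a common partition.* For every $a$ and every $P\in\mathcal P_a$, choose a subset of $P$ of size $\lfloor2^{-a}|P|\rfloor$, with all the chosen subsets disjoint. Hall's theorem permits this, since each row lies in one part of each partition and $\sum_a2^{-a}<1$. Put the unused rows in one further set.

For a column of $G_a$, the chosen subsets that are safe contain at least

$$2^{-a}\,\frac{2^{a-1}N}{2k}-M^{2k}\ge\frac N{5k}\tag{7}$$

rows. Because $\mu\ln(e/\mu)$ increases on $(0,1]$, inequality (6) bounds the entropy of the new partition by

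$$1+\sum_a2^{-a}\big(1+a\ln2+H(\mathcal P_a)\big)\le4+6\ln M\le7\ln M.$$

Divide each set as evenly as possible into $M^6$ cells and discard the empty ones. The cells have size at most $2N/M^6$, and their number is at most $(1+LM^{2k})M^6\le\Gamma$. The entropy is now at most $13\ln M$, and (7) still bounds the number of rows in safe cells.

*Step 4: the two sums.* Put $\mu_c=|c|/N$. Cells with $\mu_c<\Gamma^{-4}$ contribute at most $1/\Gamma$ to $\sum_c\mu_c^{1-\theta}$. For the others, $\theta\ln(1/\mu_c)\le1$, so $\mu_c^{-\theta}\le1+2\theta\ln(1/\mu_c)$. Hence

$$\sum_c\mu_c^{1-\theta}\le1+26\,\theta\ln M+\frac1\Gamma\le1+\frac1{20k}.$$

This is (3). By (7), the safe cells of any nonzero column contribute at least $1/(5k)$ to the sum. Subtracting their contribution gives (4). ∎

Lemma IV.2 leaves $m-N$ rows untreated. Concavity gives $(m-N)^{1-\theta}\le m^{1-\theta}-(1-\theta)Nm^{-\theta}$. For $m/(2k)\le N\le m$, also

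$$(1-\theta)(N/m)^\theta\ge1-\theta(1+\ln2k)\ge1-\frac1{40k}.$$

Together these give the inequality that will account for the untreated rows:

$$(m-N)^{1-\theta}+\Big(1-\frac1{40k}\Big)N^{1-\theta}\le m^{1-\theta}.\tag{8}$$

## V. The General Unit-Consistent Eckart–Young Theorem

Approximating each cell separately would add the ranks of all the cells, and (3) would give no saving. A column, however, needs its separate approximation only on the cells that are unsafe for it. On its safe cells it can tolerate any small disturbance. The cells can therefore share one subspace whose dimension is governed by the smaller sum (4). The following lemma, proved in Appendix A, supplies that subspace.

**Lemma V.1.** Let $U$ be an orthogonal direct sum of at most $\Gamma$ Euclidean spaces. Let $r$ be a positive integer and let $s\ge0$ satisfy $\sqrt r-\sqrt s>2\sqrt\Gamma$. There is a subspace $V\subseteq U$ of dimension at most $r$ with the following property. If $U'$ is a sum of some of the summands and $\dim U'\le s$, then each $e\in U'$ is the orthogonal projection onto $U'$ of some $v\in V$ with

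$$\|v\|\le\frac{\sqrt{\dim U}+\sqrt r+2\sqrt\Gamma}{\sqrt r-\sqrt s-2\sqrt\Gamma}\,\|e\|.$$

**Theorem V.2.** Let $A$ be a real $m\times n$ matrix, let $k\ge1$, and let $\theta$ be given by (2). There is a matrix $B=B[A]$ with

$$\operatorname{rank}B\le2m^{1-\theta},\qquad|A-B|\le m\,\hat\sigma_{k+1}[A]\,|A|.\tag{9}$$

It can be chosen so that $B[DAE]=D\,B[A]\,E$ for all nonsingular diagonal $D$ and $E$.

Neither bound involves $n$, so by transposition $m$ may be taken to be the smaller dimension.

*Proof.* Put $\epsilon=\hat\sigma_{k+1}[A]$. If $m\le m_0$, then $m\le2m^{1-\theta}$ and $B=A$ satisfies (9). If $m>m_0$ and $\epsilon>M^{-2}$, then $m\epsilon>1$ and $B=0$ satisfies (9). It remains to prove the following statement for fixed $\epsilon\le M^{-2}$, by induction on $m$.

> If $A$ has $m$ rows and $\hat\sigma_{k+1}[A]\le\epsilon$, then some subspace of dimension at most $2m^{1-\theta}$ contains, for each column $a$ of $A$, a vector $a\circ(\mathbf1+\xi)$ with $\|\xi\|\le m\epsilon$.

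The statement is invariant under diagonal scaling, and it is trivial for $m\le m_0$. If $A$ has a zero row, apply induction to the other rows. Otherwise Lemma IV.2 gives a balanced matrix $X$ on $N\ge m/(2k)\ge M^{29k}$ of the rows. Partition these rows by Lemma IV.3.

*Two approximations.* Let $W$ be the span of a skeleton of $X$. Each column $x$ has an approximation $w\in W$ with

$$\|x-w\|\le4k^2\epsilon\sqrt N.\tag{10}$$

Induction on each cell $c$ gives a subspace $V_c\subseteq\mathbb R^c$ of dimension at most $2|c|^{1-\theta}$. Assembling the approximations on the cells gives $b=x\circ(\mathbf1+\xi)$ in $\bigoplus_cV_c$, with

$$\|\xi\|^2\le\epsilon^2\sum_c|c|^2\le2\epsilon^2N^2/M^6.\tag{11}$$

*The shared subspace.* Let $U_c$ be the sum of $V_c$ and the restriction of $W$ to $c$. Put $U=\bigoplus_cU_c$ and $\Phi=2N^{1-\theta}$. Since $\Phi\ge M^{14k}$, it follows that $\Gamma\le\Phi/(160k)^2$ and $k\Gamma\le\Phi/(20k)$.

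By (3), $\dim U\le1.1\,\Phi$. By (4), the spaces $U_c$ on the unsafe cells of any nonzero column have total dimension at most

$$s=\Big(1-\frac1{10k}\Big)\Phi.$$

Apply Lemma V.1 with $r=\lceil(1-\frac1{20k})\Phi\rceil\le\Phi$. Here $\sqrt r-\sqrt s\ge\sqrt\Phi/(40k)$ and $2\sqrt\Gamma\le\sqrt\Phi/(80k)$, so the quotient in that lemma is at most $170k$. The resulting subspace $V$ satisfies

$$\dim(W+V)\le r+k\le\Big(1-\frac1{40k}\Big)2N^{1-\theta}.\tag{12}$$

*Accuracy.* A zero column of $X$ is represented exactly. For a nonzero column $x$, let $e$ equal $b-w$ on its unsafe cells and zero elsewhere. Since $|x|\le1$, inequality (10) gives

$$\|e\|\le\Delta,\qquad\text{where }\Delta=\|\xi\|+4k^2\epsilon\sqrt N.$$

Choose $v\in V$ that agrees with $e$ on the unsafe cells and has $\|v\|\le170k\Delta$. Approximate $x$ by $w+v$.

On the unsafe cells, $w+v$ equals $b$ exactly, so the relative errors there are those of $\xi$. On the safe cells, $|x|\ge1/(2M)$, so the vector of relative errors has norm at most

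$$2M(\|w-x\|+\|v\|)\le342kM\Delta.$$

By (11), the entire vector of relative errors has norm at most

$$(1+342kM)\Delta\le6M^2\Big(\frac{\sqrt2}{M^3}+\frac{4k^2}{\sqrt N}\Big)N\epsilon\le N\epsilon.$$

*The remaining rows.* Undo the scaling, apply induction to the other $m-N$ rows if there are any, and take the direct sum of the two subspaces. By (8) and (12), its dimension is at most $2m^{1-\theta}$. The vector of relative errors has norm at most $\epsilon\sqrt{N^2+(m-N)^2}\le m\epsilon$. This completes the induction and proves (9).

*Consistency.* Write $B=A+A\circ\Xi$ with $|\Xi|\le m\epsilon$. Since $DBE=DAE+(DAE)\circ\Xi$, the same $\Xi$ gives (9) for every diagonal scaling of $A$. Selecting one $\Xi$ for each class of diagonally equivalent matrices makes the assignment unit-consistent. ∎

## VI. Approximations of Dimension-Independent Rank

If a small fraction of the elements may be missed, the dimensions disappear from both the rank and the error.

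**Theorem VI.1.** Let $A$ be a real $m\times n$ matrix, let $k\ge1$ and $0<\delta<1$, and let $M$ and $\theta$ be given by (2). There is a matrix $B$ of rank at most $(2/\delta)^{2/\theta}$ such that

$$|a_{ij}-b_{ij}|\le M^2\,\hat\sigma_{k+1}[A]\,|a_{ij}|$$

for all but at most $\delta m$ elements of each column.

*Proof.* Put $\epsilon=\hat\sigma_{k+1}[A]$ and $\tau=\delta^{1/\theta}m$. If $\epsilon>M^{-2}$, take $B=0$. If $\tau<m_0$, then $m<(2/\delta)^{1/\theta}$, so take $B=A$.

Otherwise keep $\epsilon$ and $\tau$ fixed. It will be shown by induction that any $m'$ rows of $A$ admit a subspace of dimension at most $k\Gamma(4km'/\tau)^2$ in which each column is approximated to relative error $M^2\epsilon$, apart from at most $(m')^{1-\theta}\tau^\theta$ elements.

For $m'\le\tau$ the zero subspace suffices, and zero rows can be removed as before. In the remaining case, apply Lemmas IV.2 and IV.3, and let $W$ be the span of a skeleton of the balanced matrix. On a safe cell, use the skeleton approximation, whose relative error is at most $2M(k+1)^2\epsilon\le M^2\epsilon$. On unsafe cells and on the other $m'-N$ rows, use induction. A zero column of the balanced matrix is represented exactly on its $N$ rows. Inequalities (4) and (8) give the stated bound on the number of exceptions.

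Put $y=4kN/\tau$, which exceeds $2$. The restrictions of $W$ to the cells, together with the subspaces obtained inductively on the cells, have total dimension at most

$$k\Gamma\Big(1+\sum_c(4k|c|/\tau)^2\Big)\le k\Gamma(1+2y^2/M^6)\le k\Gamma y^2.$$

Since $N^2+(m'-N)^2\le(m')^2$, the induction is complete.

For $m'=m$ there are at most $\delta m$ exceptions in each column. The dimension is at most $16k^3\Gamma\delta^{-2/\theta}\le m_0\delta^{-2/\theta}\le(2/\delta)^{2/\theta}$. ∎

## VII. Examples: Perturbed Incidence Matrices

The examples start from a matrix of small rank with many zeros and replace the zeros with tiny numbers of arbitrary sign. No single system of units reveals a large rank, yet an approximation that is accurate in all units must reproduce every sign. Related perturbations of incidence patterns were used by Kim and Roush [8] for Kapranov rank and by Hatami et al. [14] for sign rank. The lattice construction below is in the spirit of Brass and Knauer [15].

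The *term rank* of a matrix is the largest number of nonzero elements lying in distinct rows and columns.

**Lemma VII.1.** Suppose that every square submatrix of $A_0$ of order $k+1$ has rank strictly smaller than its term rank. Let $A_t$ be obtained by replacing each zero of $A_0$ with $t$ or $-t$, according to a fixed choice of signs. Then $\hat\sigma_{k+1}[A_t]\to0$ as $t\downarrow0$.

*Proof.* Consider such a submatrix, with rank $\rho$ and term rank $\tau>\rho$. By multilinearity, the corresponding minor of $A_t$ is $O(t^{k+1-\rho})$. Extend $\tau$ nonzero elements in distinct rows and columns to a full transversal. Its product in $A_t$ has magnitude at least a positive constant times $t^{k+1-\tau}$. The ratio of the minor to this product is therefore $O(t)$, and the ratio is unchanged by diagonal scaling.

Normalize $DA_tE$ so that $\sigma_1=1$. Its elements have magnitude at most one, so all its minors of order $k+1$ are $O(t)$, uniformly in $D$ and $E$. The product $\sigma_1\cdots\sigma_{k+1}$ is the spectral norm of the matrix of these minors. Hence $\sigma_{k+1}^{k+1}=O(t)$ uniformly. ∎

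The second ingredient is a counting statement, proved in Appendix B.

**Lemma VII.2.** Signs can be assigned to any $z\ge1$ positions of an $n\times n$ array so that every matrix of rank at most $z/(36n)$ fails to have the assigned strict sign at more than $z/10$ of those positions.

**Theorem VII.3.** Let $\epsilon>0$. In each of the following cases there is a real square matrix $A$, with no zero elements and $\hat\sigma_{k+1}[A]\le\epsilon$, that has the stated property.

1. For $k\ge3$ and any order $n\ge2$, every $B$ with $|A-B|<|A|$ has rank at least $c\,n^{1/3}$, where $c>0$ is absolute.
2. For $k\ge6$ and any order $n$, every $B$ with $|A-B|<|A|$ has rank at least $n^{1-16/(k-5)}/(72k)$.
3. For $k\ge22$, all $\delta>0$ sufficiently small in terms of $k$, and a suitable order, every $B$ satisfying $|a_{ij}-b_{ij}|<|a_{ij}|$ outside a fraction $\delta$ of the positions has rank at least $c_k\,\delta^{-(k-21)/16}$, where $c_k>0$ depends only on $k$.

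*Proof.* Suppose $A_0$ satisfies the hypothesis of Lemma VII.1 and has $z$ zeros. Choose their signs by Lemma VII.2 and take $A=A_t$ with $t$ sufficiently small. The inequality $|a_{ij}-b_{ij}|<|a_{ij}|$ forces the two elements to have the same sign. If it fails at no more than $z/10$ positions, then

$$\operatorname{rank}B>\frac z{36n}.\tag{13}$$

By König's theorem, a matrix of order $k+1$ and term rank $\tau$ has an $a\times b$ zero submatrix with $a+b=2(k+1)-\tau$. In particular, $a,b\ge k+1-\tau$. If $A_0$ has no $s\times s$ zero submatrix, its submatrices of order $k+1$ therefore satisfy

$$\tau\ge k+2-s.\tag{14}$$

*Case 1.* It suffices to treat $k=3$. Put $q=\lfloor(n/2)^{1/3}\rfloor$. Take the integer points with $1\le x\le q$ and $1\le y\le2q^2$, and the lines $y=\alpha x+\beta$ with integers $1\le\alpha\le q$ and $1\le\beta\le q^2$. They have $q^4$ incidences. Add distinct points and distinct nonvertical lines until there are $n$ of each, and put

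$$A_0(i,j)=(y_i,x_i,1)\cdot(1,-\alpha_j,-\beta_j).$$

This matrix has rank at most three and no $2\times2$ zero submatrix. By (14), each $4\times4$ submatrix has term rank three or four. Term rank four exceeds the rank. Term rank three gives a zero block with $a+b=5$, which must be a whole row or column. In that case four of the defining vectors are orthogonal to a nonzero vector, so the submatrix has rank at most two. Lemma VII.1 applies, and (13) with $z\ge q^4$ proves the claim.

*Case 2.* Put $h=\lfloor(k-2)/4\rfloor$, $s=2h+2$ and $q=\lceil n^{2/h}\rceil$. Draw $u_1,\dots,u_n$ independently and uniformly from $\{1,\dots,q\}^{2h}$.

An affine subspace of dimension at most $h$ contains at most $q^h$ grid points. If $s$ of the drawn points lie in such a subspace, then the affine hull of some $h+1$ of them contains the other $h+1$. The probability that this occurs is at most

$$\binom ns\binom s{h+1}q^{-h(h+1)}<n^sq^{-h(h+1)}\le1.$$

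Fix points for which it does not occur. Their inner products take at most $2hq^2$ values, so some value $\lambda$ occurs for

$$z\ge\frac{n^2}{2hq^2}\ge\frac{n^{2-4/h}}{8h}\tag{15}$$

ordered pairs. Put $A_0(i,j)=u_i\cdot u_j-\lambda$, which has rank at most $2h+1$.

In a zero submatrix, differences of the row points are orthogonal to differences of the column points. One of the two sets consequently has affine dimension at most $h$, so there is no $s\times s$ zero submatrix. By (14), every submatrix of order $k+1$ has term rank at least $2h+2$. Lemma VII.1 applies, and (13) and (15) give

$$\operatorname{rank}B>\frac{n^{1-4/h}}{288h}.\tag{16}$$

The claim follows from $(k-5)/4\le h\le k/4$.

*Case 3.* Now $h\ge5$. Use the same construction with $n=\lfloor(80h\delta)^{-h/4}\rfloor$. By (15), $\delta n^2\le z/10$, so (16) still holds. For small $\delta$ its right side is at least $c_k\delta^{1-h/4}$, and $h/4-1\ge(k-21)/16$. ∎

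## VIII. Discussion

Let $R_k(n)$ be the least rank $r$ with the following property: for some $\epsilon>0$, every real $n\times n$ matrix with $\hat\sigma_{k+1}\le\epsilon$ has an approximation of rank at most $r$ whose relative Frobenius error is at most $1/2$ in every system of units. For $k\ge6$, Theorems V.2 and VII.3 give

$$\frac{n^{1-16/(k-5)}}{72k}\ \le\ R_k(n)\ \le\ 2n^{1-c/(k\log^2 2k)}$$

with $c>0$ absolute. When a small fraction $\delta$ of the elements may be missed and $k$ is large, the corresponding rank lies between $\delta^{-\Omega(k)}$ and $\delta^{-O(k\log^2k)}$.

These bounds separate two requirements on a module. The scaling method of [1] makes its output transform correctly under changes of units, with no increase in rank. Making its *error bound* hold in all units as well is possible with rank $o(n)$ for every fixed $k$, but for $k\ge3$ it can require a power of $n$. The lower bound applies to every approximation method, so no alternative choice of scale function can remove it.

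The upper bounds are asymptotic existence results. The constants in (2) have not been optimized, and no practical running time is claimed. It remains to determine whether the factor $\log^2k$ in the exponent and the factor $m$ in (9) are necessary.

## Appendix A. Proof of Lemma V.1

The following estimates are used [16, Theorem II.13]. Let $G$ be an $a\times b$ matrix of independent standard normal variables, and let $t>0$. The event $\|G\|>\sqrt a+\sqrt b+t$ has probability at most $e^{-t^2/2}$. If $a\le b$, so does the event $\sigma_a(G)<\sqrt b-\sqrt a-t$.

Choose orthonormal coordinates in each summand of $U$, and let $G$ be a $(\dim U)\times r$ Gaussian matrix. Each admissible nonzero $U'$ determines a row submatrix $G'$, and there are at most $2^\Gamma$ of these. Take $t=2\sqrt\Gamma$. Since $(2^\Gamma+1)e^{-2\Gamma}<1$, some $G$ satisfies

$$\|G\|\le\sqrt{\dim U}+\sqrt r+2\sqrt\Gamma,\qquad\sigma_{\min}(G')\ge\sqrt r-\sqrt s-2\sqrt\Gamma$$

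for all of them simultaneously. Each $G'$ then has full row rank. Let $V$ be the range of $G$, and take $v=G(G')^+e$, where $(G')^+$ is the Moore–Penrose inverse. ∎

## Appendix B. Proof of Lemma VII.2

The argument follows the counting method of Alon, Frankl and Rödl [17]. Warren's theorem [18] states that $z$ real polynomials of degree at most $d$ in $v\le z$ variables realize at most $(4edz/v)^v$ sign vectors without zeros.

Put $r=\lfloor z/(36n)\rfloor$. The claim is immediate if $r=0$. Otherwise the selected elements of a matrix of rank at most $r$ are quadratics in $v=2nr\le z/18$ variables. The number of their sign vectors without zeros is at most

$$(8ez/v)^v\le(144e)^{z/18}<2^{z/2}.$$

A Hamming ball of radius $z/10$ contains at most $2^{0.47z}$ sign vectors. Some assignment therefore differs from every realizable vector in more than $z/10$ positions. Matrices with zero elements are also covered, because a small perturbation of their two factors removes the zeros and preserves all the other signs. ∎
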